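# Short proofs for overlapping community detection in labeled graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Galbrun, Gionis and Tatti ask for $k$ edge-disjoint communities, each described by a set of labels, with maximum total density. When the vertex sets described by labels can be listed in polynomial time, they obtain an approximation factor of $\frac{\mathrm e-1}{2\mathrm e-1}-\epsilon$ from a theorem on generalized maximum coverage. We prove this guarantee directly, under the same assumption, by summing one inequality over the optimal communities. The proof uses no external result and gives the larger factor $1-1/\mathrm e$, which is the best possible constant unless $\mathbf P=\mathbf{NP}$. We also verify their **NP**-hardness reduction for the residual densest-subgraph problem with a single identity, in place of a case analysis. Both proofs are built from known ideas, and the contribution is the simplification.

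## 1 Introduction

Members of a social network often belong to several groups at once, and their attributes help to explain what the groups are. Galbrun et al (2014) model this with a graph whose vertices carry labels. A community is a subgraph whose vertex set is specified by labels. Communities may share vertices but not edges, and the task is to choose $k$ of them with the largest sum of average degrees.

Their paper has two theoretical results. The main one, in their Section 4.2, is that a greedy algorithm achieves the factor $\frac{\mathrm e-1}{2\mathrm e-1}-\epsilon\approx 0.387$ in polynomial time, provided that the labels specify a polynomial list of vertex sets. It is proved by translating the problem into *generalized maximum coverage* and invoking a theorem of Cohen and Katzir (2008). The second result, their Proposition 1, says that the problem solved in a greedy step is **NP**-hard when all vertex sets are allowed and the edge weights are part of the input.

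Both results concern the *profit* of a subgraph, which is its density minus what its edges already contribute to the solution. Working directly with this quantity leaves little to prove. Since the optimal communities are edge-disjoint, their profits add up to at least the gap between the optimum and the current value. One of them therefore closes at least a $1/k$ fraction of the gap.

This note contributes the following.

- We give a self-contained proof that the greedy algorithm achieves the factor $1-(1-1/k)^k>1-1/\mathrm e$. The algorithm is polynomial whenever the vertex sets specified by labels can be listed in polynomial time. The proof needs no auxiliary problem, no submodularity and no $\epsilon$.
- We prove the hardness result from one identity, keeping the reduction of Galbrun et al.
- We observe that, by a theorem of Feige (1998), no constant above $1-1/\mathrm e$ is achievable in polynomial time unless $\mathbf P=\mathbf{NP}$, even with one label per community.

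Sections 2 and 3 set up the problem, and Section 4 contains the two proofs. Section 5 credits the ideas and compares the proofs with earlier ones, and Section 6 concludes. The optimality of the constant is shown in the appendix.

## 2 Notation

Let $G=(V,E,\ell)$ be a simple undirected graph in which each vertex $v$ has a set of labels $\ell(v)\subseteq L$. For $U\subseteq V$, let $E(U)$ be the set of edges with both ends in $U$. A *subgraph* is a pair $H=(U,F)$ with $F\subseteq E(U)$. Its *density* is its average degree,
$$d(H)=\frac{2|F|}{|U|},$$
with $d(H)=0$ if $U=\emptyset$.

A *predicate* is a function $p:V\times 2^L\to\{0,1\}$. It associates with each label set $S\subseteq L$ the vertex set $p(S)=\{v\in V\mid p(v,S)=1\}$. A subgraph $(U,F)$ is *label-induced* if $U=p(S)$ for some $S$. For example, the *singleton predicate* has $p(v,S)=1$ exactly when $S=\{z\}$ for some $z\in\ell(v)$.

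Given edge weights $w$, write $w(F)=\sum_{e\in F}w(e)$. The *profit* of $H=(U,F)$ is
$$q_w(H)=d(H)-w(F)=\sum_{e\in F}\Big(\frac{2}{|U|}-w(e)\Big). \tag{1}$$

## 3 Problem definition

Both problems below are due to Galbrun et al (2014).

**Problem 1 (CoDeL)** Given $G$, a predicate $p$ and an integer $k\ge1$, find label-induced subgraphs $H_i=(p(S_i),F_i)$, $i=1,\dots,k$, with pairwise disjoint edge sets, that maximize $\sum_{i=1}^k d(H_i)$.

We denote the maximum by $\mathrm{OPT}$. Label sets may repeat and edge sets may be empty.

**Problem 2 (ResDenseGraph)** Given a graph with rational edge weights $w$, find a subgraph $H$ that maximizes $q_w(H)$.

## 4 Algorithms

The greedy algorithm repeatedly adds the most profitable community and takes its edges away from the earlier ones. The weight of an edge records its current contribution to the objective.

**Algorithm 1: Greedy**

> **Input:** graph $G$, predicate $p$, budget $k$
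>
> 1. Set $w(e)\leftarrow 0$ for all $e\in E$.
> 2. For $i=1,\dots,k$:
>    - choose a label-induced subgraph $H_i=(p(S_i),F_i)$ of maximum profit $q_w(H_i)$;
>    - set $F_j\leftarrow F_j\setminus F_i$ for all $j<i$;
>    - set $w(e)\leftarrow 2/|p(S_i)|$ for all $e\in F_i$.
> 3. Return $(p(S_1),F_1),\dots,(p(S_k),F_k)$.

This is the residual greedy rule described by Galbrun et al. The profit is their residual reward, and it equals their residual ratio because a new community costs one unit of budget.

We first consider the greedy step without labels, and then analyze the algorithm on labeled graphs. The two proofs are independent.

### 4.1 Non-labeled graphs

If every vertex set is allowed, the greedy step is an instance of Problem 2.

**Proposition 1** *ResDenseGraph is **NP**-hard, even when all edges have the same positive weight.*

*Proof* Deciding whether a graph has a clique on a given number $K\ge2$ of vertices is **NP**-complete (Karp, 1972). Following Galbrun et al, give every edge the weight $2/(2K-1)$. A subgraph $H=(U,F)$ of density $d$ has $2|F|=d|U|$, so
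$$(2K-1)\,q_w(H)=d\,(2K-1-|U|)=(K-1)^2-(d-K+1)^2-d\,(|U|-1-d). \tag{2}$$
Both subtracted terms are non-negative, since no degree in $H$ exceeds $|U|-1$. They both vanish exactly when $d=K-1$ and $|U|=K$, that is, when $H$ is a $K$-clique. Thus the maximum profit equals $(K-1)^2/(2K-1)$ if and only if the graph has a $K$-clique. □

### 4.2 Labeled graphs

We now prove the approximation guarantee.

**Proposition 2** *For every predicate, Algorithm 1 returns a feasible solution of CoDeL with total density at least*
$$\big(1-(1-1/k)^k\big)\,\mathrm{OPT}\ \ge\ (1-1/\mathrm e)\,\mathrm{OPT}.$$
*Given a list of the $N$ distinct sets $p(S)$, each with a label set that specifies it, the algorithm takes $O(kN(|V|+|E|))$ arithmetic operations.*

*Proof* After each iteration the sets $F_j$ are disjoint, an edge of $F_j$ has weight $2/|p(S_j)|$, and all other edges have weight $0$. Hence $w(E)$ is the current total density. By (1), an iteration increases it by the profit of the chosen subgraph.

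Consider an iteration that starts with weights $w$ and chooses a subgraph of profit $g$. Each community $H_j^*=(U_j^*,F_j^*)$ of an optimal solution could have been chosen. The sets $F_j^*$ are disjoint and $w\ge0$, so
$$kg\ \ge\ \sum_{j=1}^k\big(d(H_j^*)-w(F_j^*)\big)\ \ge\ \mathrm{OPT}-w(E). \tag{3}$$
Thus each iteration leaves at most a $1-1/k$ fraction of the gap $\mathrm{OPT}-w(E)$. The gap starts at $\mathrm{OPT}$, so it ends at no more than $(1-1/k)^k\,\mathrm{OPT}\le\mathrm{OPT}/\mathrm e$.

For the running time, (1) shows that a best edge set for a fixed $U$ consists of the edges $e\in E(U)$ with $w(e)<2/|U|$. An iteration therefore needs one scan of the graph for each listed set. □

All weights and profits are integer multiples of $1/|V|!$ of absolute value at most $|E|$, so they have polynomial length. The algorithm is thus polynomial whenever the list can be produced in polynomial time, which is the setting of Galbrun et al. This includes the singleton predicate and, more generally, any polynomial-time predicate restricted to label sets of bounded size. Since
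$$1-\frac1{\mathrm e}=\frac{\mathrm e-1}{\mathrm e}>\frac{\mathrm e-1}{2\mathrm e-1},$$
Proposition 2 implies their guarantee for every $\epsilon>0$.

## 5 Related work

**Generalized maximum coverage.** Cohen and Katzir (2008) allow a cost for each bin, as well as costs and rewards for elements that depend on the bin. They obtain the factor $\frac{\mathrm e-1}{2\mathrm e-1}-\epsilon$ with a greedy method, and $1-1/\mathrm e-\epsilon$ by adding partial enumeration. The proof of Galbrun et al rests on the first of these theorems. In CoDeL, however, all communities cost the same and edges cost nothing, so none of the work on unequal costs is needed.

**Facility location and submodularity.** The shortest route to Proposition 2 that we know through existing theorems treats edges as clients and vertex sets as facilities. One optimizes away the edge sets, so that a family $\mathcal Y$ of vertex sets has value
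$$\sum_{e\in E}\max\Big(\{0\}\cup\{2/|U| : U\in\mathcal Y,\ e\in E(U)\}\Big).$$
The factor $1-(1-1/k)^k$ then follows from the greedy theorem of Cornuéjols et al (1977), or from its extension to monotone submodular functions by Nemhauser et al (1978). The improved constant is therefore a consequence of classical results.

Written out in the usual way, this route has four steps: the reformulation, the check of monotonicity and submodularity, a telescoping bound on the optimum by marginal gains, and averaging to shrink the gap. Our proof keeps the last step. Because each optimal community keeps its own edge set, the first three are replaced by the inequality $\sum_j w(F_j^*)\le w(E)$.

**Averaging and prices.** The averaging in (3) is the standard analysis of greedy maximum coverage; see Hochbaum and Pathria (1998). Pricing an item at its current contribution, and letting a newcomer take its most profitable set from the earlier owners, is the device used by Dobzinski et al (2010) in their $1/2$-approximation for auctions with XOS bidders. The proof of Proposition 2 combines these two ideas, and we claim no new technique. It is essentially as short as the textbook proof for max $k$-cover, which the appendix shows to be a special case of CoDeL.

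**Hardness of residual density.** The only earlier proof of Proposition 1 that we know is that of Galbrun et al, and the weights and the parabola in (2) come from it. That proof treats $|U|<K$, $|U|=K$ and $|U|>K$ separately. In the last case it replaces $|F|$ by $\binom{|U|}{2}$, which gives an upper bound only for $|U|\le 2K-1$. Larger sets need an easy fourth case, in which every edge has negative profit. Identity (2) is written in terms of the average degree, and it handles all sizes and the equality case at once.

**Other overlapping dense subgraphs.** Overlap can also be controlled by bounding Jaccard coefficients (Balalau et al, 2015) or by rewarding the distance between subgraphs (Galbrun et al, 2016; Dondi et al, 2018). These formulations do not require disjoint edge sets, and our results do not address them.

## 6 Conclusions and future work

The greedy guarantee for CoDeL follows from inequality (3), and the hardness of ResDenseGraph follows from identity (2). For predicates whose vertex sets can be listed in polynomial time, the direct proof also gives the best possible constant, unless $\mathbf P=\mathbf{NP}$.

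For predicates with exponentially many vertex sets, the bound of Proposition 2 still holds, but it does not provide an efficient algorithm. The question of Galbrun et al about polynomial-time guarantees in that setting, which includes non-labeled graphs, is not settled here.

## Appendix: Improving the constant is NP-hard

In *max $k$-cover* we are given subsets of an $m$-element universe and an integer $k$, and we seek at most $k$ of the subsets with the largest union. Feige (1998) proved that, unless $\mathbf P=\mathbf{NP}$, this problem has no polynomial-time $(1-1/\mathrm e+\epsilon)$-approximation for any fixed $\epsilon>0$. We use this theorem only for the following observation.

**Observation 1** *Unless $\mathbf P=\mathbf{NP}$, CoDeL with the singleton predicate, and with $k$ part of the input, has no polynomial-time $(1-1/\mathrm e+\epsilon)$-approximation for any fixed $\epsilon>0$.*

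*Proof* Given an instance of max $k$-cover, take $m$ vertex-disjoint edges, one for each element, and $2m$ isolated vertices. For each given subset $T$ create a label $z_T$. Place it on both ends of each edge representing an element of $T$, and on $2(m-|T|)$ of the isolated vertices.

The set $p(\{z_T\})$ has exactly $2m$ vertices and induces exactly the edges representing $T$. Every assigned edge therefore contributes $1/m$. A solution of value $c/m$ names at most $k$ subsets that cover at least $c$ elements. Conversely, at most $k$ subsets covering $c$ elements give a solution of value $c/m$, by assigning each covered edge to one subset that contains it. The reduction thus preserves approximation factors. □
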